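\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\rk}{\mathscr H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

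\title{Kernel Autocovariance Operators at All Time Lags:\\
A Uniform Compact Law of the Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a bounded kernel and a stationary process with summable strong mixing
coefficients, the empirical kernel autocovariance operator at a fixed time lag
is known to obey a compact law of the iterated logarithm. We prove that, under
the same assumptions, the law holds simultaneously for all lags $\eta=O(n^2)$
once $\log\log n$ is replaced by $\log\log n+\log(1+\eta)$. No larger range of
lags is possible under these assumptions, but a bounded version of the law holds
over all lags. We also determine the almost sure limit of the set of rescaled
errors over a growing range of lags. In particular, the largest error over the
lags $\eta\le n$ is almost surely asymptotic to an explicit multiple of
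$\sqrt{\log n/n}$. The method also gives a central limit theorem and a finite
sample error bound which are uniform in the lag. We apply the results to
conditional mean operators whose lag is chosen from the data.
\end{abstract}

\section{Introduction}

Let $(X_t)_{t\in\Z}$ be a stationary process, and let $\varphi$ be the feature
map of a \emph{reproducing kernel Hilbert space} (RKHS) $\rk$. Kernel methods
for time series, such as the \emph{conditional mean embedding} \citep{Song2009}
and kernel approximations of \emph{Markov transition operators}, are built from
the \emph{kernel autocovariance operator} and its estimate,
\begin{equation}\label{eq:def}
 C(\eta)=\Ex[\varphi(X_\eta)\otimes\varphi(X_0)],\qquad
 C_n(\eta)=\frac1n\sum_{t=1}^n\varphi(X_{t+\eta})\otimes\varphi(X_t).
\end{equation}
\citet{MKSK} developed the limit theory of $C_n(\eta)$ for a bounded kernel and
summable $\alpha$-mixing coefficients. Their \emph{compact law of the iterated
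logarithm} provides, for each fixed $\eta$, a compact set $K_\eta$ of
Hilbert--Schmidt operators such that almost surely
\begin{equation}\label{eq:old}
 \dist\left(\frac{\sqrt n\,(C_n(\eta)-C(\eta))}{\sqrt{2\log\log n}},\,K_\eta\right)\to0,
\end{equation}
with every point of $K_\eta$ an accumulation point. The almost sure rates in
their applications come from this theorem. It does not cover a lag which grows
with $n$, or one which is selected by comparing the estimates at many lags.

For real-valued processes, uniformity in the lag has a long history.
\citet{Hannan1974} proved uniform consistency. \citet{ACH1982} obtained almost
sure rates when the best predictor is linear, including the rate
$\sqrt{\log\log n/n}$ over polylogarithmically many lags of an ARMA process.
Asymptotic normality at growing lags is due to \citet{Keenan1997} and
\citet{Wu2009}. The work closest to ours is that of \citet{XiaoWu}, who treat
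causal functions of independent innovations under conditions on the
\emph{physical dependence measure}. They prove a Gumbel limit for the largest
error over $n^\beta$ lags, for suitable $\beta<1$, and a bound of order
$\sqrt{\log n/n}$ in probability over all lags. \citet{Schmidt2014} found the
exact constant for independent random signs. Several of these results allow
unbounded variables, and their dependence conditions are of a different kind
from mixing. They neither contain our results nor are contained in them.

In infinite dimensions, \citet{BZ2019} and \citet{Mirzaei2025} proved
concentration inequalities under $\mathcal C$-mixing and $\beta$-mixing,
respectively, and applied them to covariance operators at a fixed lag.
\citet{Duker2025} studied weak limits of autocovariance operators of linear
processes. We know of no almost sure rate which is uniform in the lag and
requires only summable $\alpha$-mixing coefficients, even for a bounded
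real-valued process.

Such a rate does not follow from a union bound. At a single lag, the probability
of a large error contains a polynomial term which is only just small enough for
the Borel--Cantelli lemma, so it cannot be multiplied by the number of lags. We
instead construct one exceptional event which is \emph{common to all lags} and
outside of which each lag has a Gaussian tail bound with the correct variance.

Under the assumptions used for \eqref{eq:old}, we obtain the following.
\begin{enumerate}
\item[(i)] A compact law of the iterated logarithm which holds uniformly over
 $\eta=O(n^2)$, and a bounded law over all lags (Theorem~\ref{thm:main}). The
 range $O(n^2)$ is optimal (Theorem~\ref{thm:sharp}).
\item[(ii)] The almost sure limit of the whole set of rescaled errors, and with
 it the exact rate and constant of the largest error (Theorem~\ref{thm:set} and
 Corollary~\ref{cor:rate}).
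\item[(iii)] A central limit theorem and a dimension-free finite sample bound,
 both uniform in the lag (Theorems~\ref{thm:clt} and~\ref{thm:bound}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. The limit theorems are stated in
Section~\ref{sec:asymp} and the finite sample bound in Section~\ref{sec:bound}.
Section~\ref{sec:cme} treats conditional mean operators, and
Section~\ref{sec:concl} lists open questions. The longer proofs are in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Assumptions}

The process $(X_t)_{t\in\Z}$ is strictly stationary with values in a Polish space
$E$ and is realized on its canonical probability space. The real RKHS $\rk$ is
separable, has kernel $k$, and its feature map $\varphi(x)=k(x,\cdot)$ is
measurable. We write $w\otimes v$ for the operator $f\mapsto\ip fv w$ and
identify $\rk\otimes\rk$ with the Hilbert--Schmidt class $S_2(\rk)$. Norms and
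distances of elements of $S_2(\rk)$ are always Hilbert--Schmidt ones. Lags range
over $\N_0$.

Let $\cF_l^m=\sigma(X_t:l\le t\le m)$. The $\alpha$-mixing coefficients are
\[
 \alpha(\cF_1,\cF_2)=\sup_{A_1\in\cF_1,\,A_2\in\cF_2}
 |\Pr[A_1\cap A_2]-\Pr[A_1]\Pr[A_2]|,\qquad
 \alpha(t)=\alpha(\cF_{-\infty}^0,\cF_t^\infty)\quad(t\ge1).
\]
We set $\alpha(0)=1/4$, and $\alpha(u)=\alpha(\lceil u\rceil)$ for real $u>0$.
The next two assumptions are those of \citet{MKSK} and are in force throughout.

\begin{assump}[Bounded kernel and centered process]\label{ass:1}
We have $\sup_{x\in E}k(x,x)=c<\infty$ and $\Ex[\varphi(X_0)]=0$.
\end{assump}

\begin{assump}[Summable mixing coefficients]\label{ass:2}
We have $M:=\sum_{t\ge1}\alpha(t)<\infty$.
\end{assump}

\subsection{Asymptotic Covariance Operators and Limit Sets}

Put $\xi_t(\eta)=\varphi(X_{t+\eta})\otimes\varphi(X_t)-C(\eta)$ and
$C(-d)=C(d)^*$. We define operators on $S_2(\rk)$ by
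\[
 T_\eta=\sum_{d\in\Z}\Ex[\xi_0(\eta)\otimes\xi_d(\eta)],\qquad
 T_\infty A=\sum_{d\in\Z}C(d)\,A\,C(d)^*.
\]
They are positive semi-definite and trace class, see Appendix~\ref{app:cov}.
For $\eta\in\N_0\cup\{\infty\}$ let
\[
 K_\eta=\{T_\eta^{1/2}A: A\in S_2(\rk),\ \norm A\le1\}.
\]
This set is compact, convex and symmetric. For finite $\eta$ it is the set in
\eqref{eq:old}.

\section{Asymptotic Error Behavior}\label{sec:asymp}

\subsection{Limit Theorems}

With $L(n)=\max(\log n,1)$, we normalize the error by
\[
 \Lambda(n,\eta)=L(L(n))+\log(1+\eta),\qquad
 \cE_n(\eta)=\frac{\sqrt n\,(C_n(\eta)-C(\eta))}{\sqrt{2\Lambda(n,\eta)}}.
\]

\begin{theorem}[Uniform compact law of the iterated logarithm]\label{thm:main}
For every sequence $m_n=O(n^2)$,
\begin{equation}\label{eq:main}
 \lim_{n\to\infty}\ \max_{\eta\le m_n}\dist(\cE_n(\eta),K_\eta)=0
 \qquad\Pr\text{-a.e.}
\end{equation}
Moreover, there is a nonrandom $\kappa_0<\infty$ such that
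\begin{equation}\label{eq:all}
 \limsup_{n\to\infty}\ \sup_{\eta\in\N_0}\norm{\cE_n(\eta)}\le\kappa_0
 \qquad\Pr\text{-a.e.}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For a fixed lag,
$\Lambda(n,\eta)\sim\log\log n$, so \eqref{eq:old} is the case of a constant
sequence $m_n$. The next theorem shows that the term $\log(1+\eta)$, with its
coefficient, is needed for every nondegenerate process. For $m>1$ let
\[
 \mathcal C_n(m)=\left\{\sqrt{\frac{n}{2\log m}}\,(C_n(\eta)-C(\eta)):\ \eta\le m\right\}.
\]

\begin{theorem}[Limit set across lags]\label{thm:set}
If $m_n\le n$ and $\log m_n/L(L(n))\to\infty$, then $\Pr$-a.e.\ the sets
$\mathcal C_n(m_n)$ converge to $K_\infty$ in Hausdorff distance.
\end{theorem}

The proof is in Appendix~\ref{app:set}. At a fixed lag, a given point of
$K_\eta$ is in general approached only along a subsequence. In
Theorem~\ref{thm:set}, all of $K_\infty$ is approximated at every large $n$.

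\begin{corollary}[Exact rate of convergence]\label{cor:rate}
Suppose that $\varphi(X_0)$ is not almost surely zero, and let $m_n\le n$.
\begin{enumerate}
\item[(i)] If $\log m_n/L(L(n))\to\infty$, then $\Pr$-a.e.
\[
 \lim_{n\to\infty}\sqrt{\frac n{2\log m_n}}\,
 \max_{\eta\le m_n}\norm{C_n(\eta)-C(\eta)}=\norm{T_\infty}_{\rm op}^{1/2}>0.
\]
\item[(ii)] The rate
$\max_{\eta\le m_n}\norm{C_n(\eta)-C(\eta)}=O(\sqrt{L(L(n))/n})$ holds
$\Pr$-a.e.\ if and only if $\log(1+m_n)=O(L(L(n)))$.
\end{enumerate}
\end{corollary}

\begin{proof}
The radius of $K_\infty$ is $\norm{T_\infty}_{\rm op}^{1/2}$, and
$\Tr T_\infty=\sum_d(\Tr C(d))^2>0$. This gives (i). Sufficiency in (ii) follows
from \eqref{eq:all}. If the condition in (ii) fails, then
$\log m_n/L(L(n))\to\infty$ along a subsequence. Replace $m_n$ by $n$ off that
subsequence and apply (i).
\end{proof}

The tools for Theorem~\ref{thm:set} also yield the following result, see
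Appendix~\ref{app:clt}.

\begin{theorem}[Uniform central limit theorem]\label{thm:clt}
The Prokhorov distance between the law of $\sqrt n\,(C_n(\eta)-C(\eta))$ and
$\mathcal N(0,T_\eta)$ tends to zero as $n\to\infty$, uniformly in $\eta\in\N_0$.
\end{theorem}

\begin{remark}[Uncentered processes]
The proofs use only that $\varphi(X_t)$ is a bounded, centered function of $X_t$.
If $\mu=\Ex[\varphi(X_0)]\ne0$, they therefore apply to $\varphi-\mu$. The errors
$C_n(\eta)-C(\eta)$ formed with $\varphi$ and with $\varphi-\mu$ differ by
\[
 \mu\otimes\frac1n\sum_{t=1}^n(\varphi(X_t)-\mu)
 +\frac1n\sum_{t=1}^n(\varphi(X_{t+\eta})-\mu)\otimes\mu.
\]
By the law of the iterated logarithm of \citet{Merlevede2008}, this is
$O(\sqrt{L(L(n))/n})$ uniformly in $\eta\le n$. Hence Theorem~\ref{thm:set} and
Corollary~\ref{cor:rate} also hold for uncentered operators, with $T_\infty$ and
the nondegeneracy condition referring to $\varphi-\mu$.
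\end{remark}

\subsection{Optimality of the Range of Lags}

\begin{theorem}[The quadratic range is optimal]\label{thm:sharp}
Let $m_n/n^2$ be unbounded. Then there is a stationary process on
$E=\{-1,0,1\}$ which satisfies Assumptions~\ref{ass:1} and~\ref{ass:2} for the
kernel $k(x,x')=xx'$, and for which
\[
 \limsup_{n\to\infty}\ \max_{\eta\le m_n}\dist(\cE_n(\eta),K_\eta)>0
 \qquad\Pr\text{-a.e.}
\]
\end{theorem}

The construction is in Appendix~\ref{app:sharp}. It uses the fact that summable
mixing coefficients allow a stretch of length $2n$ with atypically large variance
as soon as the time horizon is much longer than $n^2$.

\section{A Finite Sample Bound}\label{sec:bound}

The concentration bound of \citet[Section~5]{MKSK} concerns one lag and involves
the eigenvalues of the covariance operator of $\xi_0(\eta)$. In expectation, any
number of lags can be controlled without spectral information.

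\begin{theorem}[Uniform error bound]\label{thm:bound}
There is a constant $\kappa$, depending only on $M$, such that for all $n\ge1$
and $m\ge0$,
\[
 \Ex\Big[\max_{\eta\le m}\norm{C_n(\eta)-C(\eta)}\Big]
 \le\kappa\,c\,\sqrt{\frac{1+\log(1+m)}n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. By Fatou's lemma, the order cannot be
improved in the range of Corollary~\ref{cor:rate}(i).

\section{Conditional Mean Embedding with a Data-Dependent Lag}\label{sec:cme}

For $\gamma>0$, the regularized conditional mean operator and its estimate are
\[
 U_\eta^{(\gamma)}=C(\eta)(C(0)+\gamma I)^{-1},\qquad
 U_\eta^{(\gamma,n)}=C_n(\eta)(C_n(0)+\gamma I)^{-1}.
\]
For a Markov process, their adjoints are the kernel approximations of the
transition operator discussed by \citet[Section~8]{MKSK}.

\begin{corollary}[Uniform estimation error]
For every sequence $\gamma_n>0$,
\[
 \max_{\eta\le n}\norm{U_\eta^{(\gamma_n,n)}-U_\eta^{(\gamma_n)}}
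 =O\left(\frac1{\gamma_n}\sqrt{\frac{\log n}n}
 +\frac1{\gamma_n^2}\sqrt{\frac{L(L(n))}n}\right)\qquad\Pr\text{-a.e.}
\]
\end{corollary}

\begin{proof}
By the resolvent identity, the norm is at most
$\gamma_n^{-1}\norm{C_n(\eta)-C(\eta)}+c\gamma_n^{-2}\norm{C_n(0)-C(0)}$.
Now apply \eqref{eq:all}.
\end{proof}

The bound thus holds at any lag $\widehat\eta\le n$ selected from the data. If
$\gamma_n=O((\log n)^{-1/2})$, the second term dominates, and the bound has the
same order as the one which \eqref{eq:old} gives for a fixed lag.

\section{Conclusion}\label{sec:concl}

The assumptions which give a compact law of the iterated logarithm at one lag
give it at all lags of order at most $n^2$, and in general at no larger range.
They also determine the largest error over the first $n$ lags, including its
constant. We have not treated unbounded kernels, or Theorem~\ref{thm:set} for
$m_n$ between $n$ and $n^2$. We also leave open whether the almost sure
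invariance principle of \citet{MKSK} has a version which is uniform in the lag.

\appendix
\section{Proofs}\label{app}

By scaling we assume $c=1$. We write $Y_t=\varphi(X_t)$, so that
$\norm{Y_t}\le1$ and $\norm{\xi_t(\eta)}\le2$. Intervals are sets of consecutive
integers, and \emph{dyadic} numbers are the powers $1,2,4,\dots$ of two. Let
\[
 \cG_t=\cF_t^\infty,\qquad R_D(\eta)=\sum_{t\in D}\xi_t(\eta),\qquad
 R_n(\eta)=R_{[1,n]}(\eta),\qquad \Gamma=40\sum_{d\in\Z}\alpha(|d|/2)=10+160M.
\]
For a Hilbert space valued $U$, put
$\Var(U\mid\cG)=\Ex[\norm{U-\Ex[U\mid\cG]}^2\mid\cG]$. The letter $\kappa$ denotes
constants which depend only on $M$, and $\kappa_\eps$ constants which may also
depend on $\eps$. Since $\alpha$ is nonincreasing, $\alpha(u)\le M/u$, and
$\sum_{y\text{ dyadic}}y\,\alpha(\delta y)$ is bounded in terms of $M$ and
$\delta$ for each $\delta>0$.

\subsection{Known Inequalities}

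\emph{Covariance inequality} \citep[Lemma~2.2]{DP1982}. If $U,V$ are bounded,
take values in a separable Hilbert space, and are measurable with respect to
$\cF_1,\cF_2$, then
\begin{equation}\label{eq:cov}
 |\Ex\ip UV-\ip{\Ex U}{\Ex V}|\le10\,\alpha(\cF_1,\cF_2)\norm U_\infty\norm V_\infty.
\end{equation}
Apply this to $U=(U_1,\dots,U_m)$ in a Hilbert direct sum, with $V$ the unit
vector in the direction of $\Ex[U\mid\cF_2]-\Ex U$. For $\cF_1$-measurable
variables with $\norm{U_i}\le u$, we get
\begin{equation}\label{eq:cond}
 \Ex\max_{i\le m}\norm{\Ex[U_i\mid\cF_2]-\Ex U_i}\le10\sqrt m\,u\,\alpha(\cF_1,\cF_2).
\end{equation}

\emph{Martingale inequality} (\citealp[Theorem~3.4]{Pinelis1994}, applied to a
stopped martingale). Consider a martingale in a separable Hilbert space which
starts at zero and has increments bounded by $w$. Let $Z$ be the maximum of its
norm and $V$ the sum of the conditional variances of its increments. Then
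\begin{equation}\label{eq:pinelis}
 \Pr[Z>\sqrt{2vx}+wx,\ V\le v]\le2e^{-x}\qquad(v,x>0).
\end{equation}

\emph{Rademacher--Menshov inequality.} If Hilbert space valued variables satisfy
$\Ex\norm{\sum_{t\in J}\zeta_t}^2\le v|J|$ for all intervals $J$, then for each
interval $I$, with the maximum taken over subintervals,
\begin{equation}\label{eq:rm}
 \Ex\max_{J\subseteq I}\Big\lVert\sum_{t\in J}\zeta_t\Big\rVert^2\le\kappa v|I|\log^2(2|I|).
\end{equation}

\emph{Maximal ergodic inequality.} A stationary nonnegative sequence $(\Delta_i)$
satisfies $\Pr[\sup_NN^{-1}\sum_{i\le N}\Delta_i>u]\le\Ex\Delta_1/u$.

\subsection{Covariance Estimates Which Are Uniform in the Lag}\label{app:cov}

\begin{lemma}\label{lem:cov}
For all $\eta,d\ge0$, the trace norm of $C(\eta)$ is at most $10\alpha(\eta)$, and
\[
 \Ex\norm{\Ex[\xi_0(\eta)\mid\cG_d]}\le20\,\alpha(d/2).
\]
\end{lemma}

\begin{proof}
The first claim follows from $C(\eta)=\Ex[Y_\eta\otimes\Ex[Y_0\mid\cG_\eta]]$ and
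\eqref{eq:cond}. For $\eta\le d/2$, the second claim is \eqref{eq:cond}. For
$\eta>d/2$, put $h=\lceil d/2\rceil\le\min(\eta,d)$. Then
$\Ex[\xi_0(\eta)\mid\cG_h]=Y_\eta\otimes\Ex[Y_0\mid\cG_h]-C(\eta)$ has expected
norm at most $20\alpha(h)$, and $\cG_d\subseteq\cG_h$.
\end{proof}

The series for $T_\eta$ and $T_\infty$ therefore converge in trace norm. They are
the long-run covariance operators of $\xi_t(\eta)$ and of $Y_t'\otimes Y_t$,
where $Y'$ is an independent copy of $Y$. In particular, they are positive
semi-definite.

For a linear contraction $B$ from $S_2(\rk)$ to a Hilbert space, put
$\sigma_\eta(B)^2=\Tr(BT_\eta B^*)$. Lemma~\ref{lem:cov} gives
$|\Ex\ip{B\xi_0(\eta)}{B\xi_d(\eta)}|\le40\alpha(|d|/2)$. Consequently,
\begin{equation}\label{eq:var}
 \sigma_\eta(B)^2\le\Gamma,\qquad \Ex\norm{BR_J(\eta)}^2\le\Gamma|J|,\qquad
 \lim_{n\to\infty}\sup_\eta\Big|\frac1n\Ex\norm{BR_n(\eta)}^2-\sigma_\eta(B)^2\Big|=0.
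\end{equation}
We identify $A\in S_2(\rk)$ with the functional $\ip A\cdot$. Then
$A\mapsto\sigma_\eta(A)=\norm{T_\eta^{1/2}A}$ is the support function of $K_\eta$.

We call $B$ \emph{admissible} if $B=\ip A\cdot$ with $\norm A\le1$, or if
$B=P_1\otimes P_2$ with orthogonal projections $P_1,P_2$ on $\rk$. The identity is
admissible. For admissible $B$,
\begin{equation}\label{eq:FG}
 \ip{B(w\otimes v)}{B(w'\otimes v')}=\ip{F(w,w')}{G(v,v')}
\end{equation}
with Hilbert space valued bilinear maps $F,G$ of norm at most one. In the first
case, take $F=w\otimes w'$ and $G=Av\otimes Av'$. In the second, take
$F=\ip{P_1w}{w'}$ and $G=\ip{P_2v}{v'}$. By \eqref{eq:cond}, the means
$\bar F_d=\Ex F(Y_0,Y_d)$ and $\bar G_d=\Ex G(Y_0,Y_d)$ have norm at most
$10\alpha(|d|)$. By \eqref{eq:cov} and Lemma~\ref{lem:cov},
$\Ex\ip{B\xi_0(\eta)}{B\xi_d(\eta)}\to\ip{\bar F_d}{\bar G_d}$ as $\eta\to\infty$
for each $d$. Dominated convergence gives
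\begin{equation}\label{eq:siglim}
 \lim_{\eta\to\infty}\sigma_\eta(B)^2=\sum_{d\in\Z}\ip{\bar F_d}{\bar G_d}=\sigma_\infty(B)^2.
\end{equation}

\begin{lemma}[Finite-dimensional reduction]\label{lem:net}
For each $\eps>0$ there are admissible projections $B_1,B_2$ and a finite subset
$\mathcal A$ of the unit ball of $S_2(\rk)$ with the following properties. The
projection $I-B_1-B_2$ has finite rank. For all $\eta$ and $n$, we have
$\sigma_\eta(B_i)\le\eps$ and $\Ex\norm{B_iR_n(\eta)}^2\le\eps^2n$. For all $\eta$
and $S\in S_2(\rk)$,
\begin{equation}\label{eq:net}
 \dist(S,K_\eta)\le\max_{A\in\mathcal A}\big(\ip AS-\sigma_\eta(A)\big)
 +\eps\norm S+\norm{B_1S}+\norm{B_2S}+\kappa\eps.
\end{equation}
Moreover, $K_\eta\to K_\infty$ in Hausdorff distance as $\eta\to\infty$.
\end{lemma}

\begin{proof}
For a finite-rank orthogonal projection $P$, let $B_1=(I-P)\otimes I$ and
$B_2=P\otimes(I-P)$. Then
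\[
 |\Ex\ip{B_i\xi_0(\eta)}{B_i\xi_d(\eta)}|\le\min\{\Ex\norm{(I-P)Y_0}^2,\ 40\alpha(|d|/2)\}.
\]
Choose $P$ such that the right-hand side sums over $d$ to at most $\eps^2$. This
gives the two variance bounds, and $\sigma_\infty(B_i)\le\eps$ by
\eqref{eq:siglim}.

Let $\mathcal A$ be a finite $\eps$-net of the unit ball of the range of
$P\otimes P$. Each $A$ with $\norm A\le1$ can be written as $A'+A''+B_1A+B_2A$
with $A'\in\mathcal A$ and $\norm{A''}\le\eps$. Since
$\sigma_\eta(B_iA)\le\sigma_\eta(B_i)$, we have
$|\sigma_\eta(A)-\sigma_\eta(A')|\le\kappa\eps$ for all $\eta\le\infty$. Now
\eqref{eq:net} follows from
$\dist(S,K_\eta)=\sup_{\norm A\le1}(\ip AS-\sigma_\eta(A))$. Finally, the Hausdorff
distance equals $\sup_{\norm A\le1}|\sigma_\eta(A)-\sigma_\infty(A)|$. By
\eqref{eq:siglim}, its upper limit is at most $\kappa\eps$.
\end{proof}

\subsection{Estimates for a Single Block}

The first lemma adapts the stopping time argument of \citet{HJ1974} to mixing
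sequences.

\begin{lemma}\label{lem:hj}
Let $\zeta_t$ be $\cF_t^{t+m}$-measurable with values in a separable Banach space,
and let $\norm{\zeta_t}\le2$. For an interval $I$, let $W(I)$ be the maximum of
$\norm{\sum_{t\in J}\zeta_t}$ over subintervals $J\subseteq I$. For all integers
$g\ge\max(m,1)$ and $r\ge1$,
\[
 \Pr[W(I)>7rg]\le\Pr[W(I)>g]^r+r\,\frac{|I|}g\,\alpha(g).
\]
\end{lemma}

\begin{proof}
Cut $I$ from the left into cells of length $g$; the last may be shorter. Let
$\tau$ be the first $j$ such that $W$ of the union of the first $j$ cells exceeds
$g$. Let $I_j$ be the part of $I$ after cell $j+2$. On $\{\tau=j\}$, we have
$W(I)\le g+6g+W(I_j)$. The variables which determine $\{\tau=j\}$ precede $I_j$
by at least $g$ steps, and at most $|I|/g$ of the $I_j$ are nonempty. Hence
$p_r=\Pr[W(I)>7rg]$ satisfies
\[
 p_r\le\sum_{j:I_j\ne\emptyset}\Pr[\tau=j,\ W(I_j)>7(r-1)g]
 \le\Pr[W(I)>g]\,p_{r-1}+\frac{|I|}g\alpha(g).
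\]
Iterate, using $p_0\le1$.
\end{proof}

When the lag is long compared with the block, conditioning on the future turns
the factors $Y_{t+\eta}$ into known weights. The resulting error terms do not
depend on $\eta$.

\begin{lemma}[Long lags]\label{lem:long}
Let $B$ be admissible, let $1\le g\le y$ be integers, let $J$ be an interval with
$|J|\le y$, and put $\cG=\cG_{\max J+g}$. There is a random variable
$\Delta_J\ge0$ with $\Ex\Delta_J\le30y\alpha(g)$ such that for all $\eta\ge2y$,
\[
 \norm{\Ex[BR_J(\eta)\mid\cG]}\le\Delta_J,\qquad
 \Var(BR_J(\eta)\mid\cG)\le Q_J(\eta)+y\Delta_J,
\]
where
\begin{equation}\label{eq:Q}
 Q_J(\eta)=\sum_{s,t\in J}\ip{F(Y_{s+\eta},Y_{t+\eta})}{\bar G_{t-s}}\le\Gamma|J|.
\end{equation}
\end{lemma}

\begin{proof}
Take
\[
 \Delta_J=10y\alpha(y)+\sum_{t\in J}\norm{\Ex[Y_t\mid\cG]}
 +\frac1y\sum_{s,t\in J}\norm{\Ex[G(Y_s,Y_t)\mid\cG]-\bar G_{t-s}}.
\]
Its expectation is bounded by \eqref{eq:cond}. For $t\in J$, the vector
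$Y_{t+\eta}$ is $\cG$-measurable. Together with $\norm{C(\eta)}\le10\alpha(y)$,
this gives the bound on the conditional mean. The conditional variance is at most
$\Ex[\norm{\sum_{t\in J}B(Y_{t+\eta}\otimes Y_t)}^2\mid\cG]$, which we expand with
\eqref{eq:FG}.
\end{proof}

For short lags we use longer blocks and truncate the block sums. The next lemma
bounds the cost of truncating at all short lags at once.

\begin{lemma}[Short lags]\label{lem:short}
Let $\ell=\lceil y^{4/3}\rceil$ and
$W=\max_{\eta\le2y}\max_{J\subseteq[1,\ell]}\norm{R_J(\eta)}$, where $J$ runs over
intervals. For all integers $y\ge\kappa$,
\[
 \Ex[W\one\{W>200y\}]\le\kappa\ell\Big(y^{-2}+\sum_{i\ge1}\alpha(2^iy)\Big).
\]
\end{lemma}

\begin{proof}
We first show that $\Pr[W>y]\le y^{-1/7}$ for $y\ge\kappa$. Let
$z=\lceil\sqrt y\rceil$. By \eqref{eq:rm}, \eqref{eq:var} and a union bound, the
lags $\eta<2z$ contribute at most
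$\kappa z\ell y^{-2}\log^2y\le\kappa y^{-1/6}\log^2y$ to this probability.

For $2z\le\eta\le2y$, cover $[1,\ell]$ by consecutive cells $J_i$ of length $z$.
Apply Lemma~\ref{lem:long} to each cell, with $B$ the identity and with $z$ in
place of both $y$ and $g$. Since
$\Ex\sum_i\Delta_{J_i}\le\kappa\ell\alpha(z)\le\kappa y^{5/6}$, we have
$\sum_i\Delta_{J_i}\le y/2$ outside an event of probability at most
$\kappa y^{-1/6}$. Read from right to left, the variables
\[
 R_{J_i}(\eta)-\Ex[R_{J_i}(\eta)\mid\cG_{\max J_i+z}]
\]
with $i$ of a fixed parity are martingale differences bounded by $4z$. On the
event just described, their conditional variances sum to at most
$2\Gamma\ell+zy\le\kappa y^{3/2}$. Use \eqref{eq:pinelis} with $x=2\log y$ for each
of these at most $4y$ martingales. Outside a further event of probability at most
$8/y$, all of them stay below $\kappa y^{3/4}\log y$. Then
$\norm{R_J(\eta)}\le y/2+\kappa y^{3/4}\log y+4z\le y$ for all intervals
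$J\subseteq[1,\ell]$. This proves the bound on $\Pr[W>y]$.

Now apply Lemma~\ref{lem:hj} to $\zeta_t=(\xi_t(\eta))_{\eta\le2y}$ in the maximum
norm, with $r=14$ and $g=2^iy$, $i\ge1$. It gives
\[
 \Pr[W>100g]\le y^{-2}+14\,\ell\,\alpha(g)/g.
\]
Since $W\le2\ell$, the expectation in question is at most the sum of
$200g\Pr[W>100g]$ over those $g$ with $100g<2\ell$.
\end{proof}

\subsection{Gaussian Tails Outside a Common Event}

\begin{proposition}\label{prop}
Let $B$ be admissible, $0<\eps\le1/4$ and $m_0\in\N$. There are $\lambda>0$ and
events $\Omega_1\subseteq\Omega_2\subseteq\dots$ with $\Pr[\Omega_n]\to1$ such that
the following holds. Let $\eta\in\N_0$ and $1\le x\le\lambda n$. Let
$D\subseteq[1,n]$ be a union of at most $x$ intervals, each of length at least
$n^{2/3}$. Then
\begin{equation}\label{eq:prop}
 \Pr\Big[\Omega_n\cap\Big\{\max_u\norm{BR_{D\cap[u,n]}(\eta)}
 >\sqrt{2vx}+\kappa\eps\sqrt{nx}\Big\}\Big]\le4e^{-x}
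\end{equation}
with $v=\Gamma|D|$. If $D=[1,n]$ and $\eta\le m_0n^2$, then \eqref{eq:prop} also
holds with $v=n\sigma_\eta(B)^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: blocks.} Let $y\ge y_1$ be dyadic, where $y_1$ is large in terms of
$M$ and $\eps$. We treat two classes of lags separately. For \emph{short} lags
$\eta\le2y$, put $\ell=\lceil y^{4/3}\rceil$. For \emph{long} lags $\eta>2y$, put
$\ell=y$. Let $g=\lceil\eps^2\ell\rceil$. We take $y_1$ so large that
Lemma~\ref{lem:short} applies, that $g\le2\eps^2\ell$, and that $g\ge4y$ in the
short class.

Split each block $I_i=((i-1)\ell,i\ell]$ into its first $\ell-g$ points $J_i^1$
and its last $g$ points $J_i^2$. For $J\in\{J_i^1,J_i^2\}$ put
\[
 \cG_J=\cG_{\max J+g},\qquad U_J=BR_J(\eta)\one\{\norm{R_J(\eta)}\le200y\}.
\]
Define $Q_J(\eta)$ by \eqref{eq:Q} for long lags, and as
$\Ex\norm{BR_J(\eta)}^2$ for short lags. In both cases $Q_J(\eta)\le\Gamma|J|$.

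We claim that each class has a stationary ergodic sequence $\Delta_i\ge0$, not
depending on $\eta$, such that for all lags of the class, all intervals
$J'\subseteq I_i$ and $J\in\{J_i^1,J_i^2\}$,
\begin{equation}\label{eq:block}
\begin{aligned}
 \norm{R_{J'}(\eta)}&\le200y+\Delta_i, &\qquad \norm{BR_J(\eta)-U_J}&\le\Delta_i,\\
 \norm{\Ex[U_J\mid\cG_J]}&\le\Delta_i, &\Var(U_J\mid\cG_J)&\le Q_J(\eta)+y\Delta_i,
\end{aligned}
\end{equation}
and such that
\begin{equation}\label{eq:theta}
 \Ex\Delta_1\le\theta(y)\,\frac\ell y,\qquad\text{where}\quad
 \sum_{y\ge y_1\text{ dyadic}}\theta(y)\le\kappa_\eps.
\end{equation}

For long lags the truncation is inactive. Lemma~\ref{lem:long} gives the claim
with $\Delta_i=\Delta_{J_i^1}+\Delta_{J_i^2}$ and $\theta(y)=60y\alpha(\eps^2y)$.

For short lags, let $W_i$ be the variable of Lemma~\ref{lem:short} for the block
$I_i$, and let $W_i'=W_i\one\{W_i>200y\}$. Set
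\[
 \Delta_i=W_i'+\Ex W_i'+\sum_{J\in\{J_i^1,J_i^2\}}\Big(
 \max_{\eta\le2y}\norm{\Ex[U_J\mid\cG_J]-\Ex U_J}
 +\frac1y\max_{\eta\le2y}\big|\Ex[\norm{U_J}^2\mid\cG_J]-\Ex\norm{U_J}^2\big|\Big).
\]
Since $\Ex R_J(\eta)=0$, we have $\norm{\Ex U_J}\le\Ex W_i'$, and \eqref{eq:block}
follows. The variables which determine $U_J$ precede $\cG_J$ by at least
$g-2y\ge g/2$ steps. By \eqref{eq:cond}, the sum over $J$ has expectation at most
$\kappa y^{3/2}\alpha(g/2)\le\kappa_\eps y^{1/6}$. By Lemma~\ref{lem:short}, we
can therefore take
\[
 \theta(y)=\kappa_\eps y^{-1/6}+\kappa y\sum_{i\ge1}\alpha(2^iy).
\]
This is summable because
$\sum_{j\ge0}2^j\sum_{i\ge1}\alpha(2^{i+j})\le\sum_{l\ge1}2^l\alpha(2^l)$. In both
classes, $\Delta_i$ is the shift of $\Delta_1$ by $(i-1)\ell$, so the sequence is
ergodic by mixing.

\emph{Step 2: two martingales.} Given $n$ and $x$, choose the dyadic $y$ with
\begin{equation}\label{eq:y}
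 \tfrac12\eps\sqrt{n/x}<y\le\eps\sqrt{n/x},
\end{equation}
and suppose that $y\ge y_1$. Then $\ell\le n^{2/3}$. Put
$\Sigma_n=\sum_{i\le\lceil n/\ell\rceil}\Delta_i$. For $e\in\{1,2\}$, we have
$\min J_{i+1}^e>\max J_i^e+g$. Hence the variables $U_J-\Ex[U_J\mid\cG_J]$ with
$J=J_i^e$ and $I_i\subseteq D$, read from right to left, are martingale
differences bounded by $400y$. Let $Z_e$ be the maximal norm of this martingale
and $V_e$ the sum of its conditional variances.

At most $2x$ blocks meet $D\cap[u,n]$ without being contained in it. Each of them
meets it in at most two intervals, because the components of $D$ have length at
least $\ell$. Therefore \eqref{eq:block} gives
\begin{equation}\label{eq:path}
 \max_u\norm{BR_{D\cap[u,n]}(\eta)}\le Z_1+Z_2+\kappa(xy+\Sigma_n),\qquad
 V_e\le\sum_{i:I_i\subseteq D}Q_{J_i^e}(\eta)+y\Sigma_n.
\end{equation}

\emph{Step 3: the common event.} Choose $d_0$ with
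$\sum_{|d|>d_0}10\alpha(|d|)\le\eps^2$, and let
\[
 \psi_t=\sum_{|d|\le d_0}\ip{F(Y_t,Y_{t+d})}{\bar G_d}.
\]
Then $|\psi_t|\le\Gamma$ and $\Ex\psi_0\le\sigma_\infty(B)^2+\eps^2$. By
\eqref{eq:var}, \eqref{eq:siglim} and \eqref{eq:theta}, we can choose
$y_0\ge\max(y_1,d_0/\eps^2)$ such that
\begin{itemize}
\item $\theta(y)\le\eps^2/4$ for all dyadic $y\ge y_0$, in both classes;
\item $\Ex\norm{BR_J(\eta)}^2\le|J|(\sigma_\eta(B)^2+\eps^2)$ for all $\eta$ and all
 intervals with $|J|\ge y_0/2$;
\item $\sigma_\infty(B)^2\le\sigma_\eta(B)^2+\eps^2$ for all $\eta>2y_0$.
\end{itemize}
Put $\lambda=\eps^2/(4y_0^2)$, so that $x\le\lambda n$ implies $y\ge y_0$ in
\eqref{eq:y}. We show that almost surely, for all large $n$,
\begin{align}
 \Sigma_n&\le\eps^2n/y&&\text{for both classes and all dyadic $y\ge y_0$ with $\ell\le n$},\label{eq:O1}\\
 \sum_{t=1}^n\psi_{t+\eta}&\le n(\Ex\psi_0+\eps^2)&&\text{for all }\eta\le m_0n^2.\label{eq:O2}
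\end{align}
We then let $\Omega_n$ be the event that both statements hold from $n$ on.

For \eqref{eq:O1}, it suffices that the average of the first
$\lceil n/\ell\rceil$ terms $\Delta_i$ is at most $\eps^2\ell/(2y)$. By the maximal
ergodic inequality, the probability that any average $N^{-1}\sum_{i\le N}\Delta_i$
exceeds this level is at most $2\theta(y)/\eps^2$. By the Borel--Cantelli lemma,
this happens for only finitely many $y$. For each of those, Birkhoff's theorem and
$\theta(y)\le\eps^2/4$ give the bound for all large $n$.

For \eqref{eq:O2}, apply Lemma~\ref{lem:hj} to
$\zeta_t=(\psi_{t+d_0}-\Ex\psi_0)/\Gamma$ with $m=2d_0$, $r=2$, $|I|=2N$ and
$g=\lceil\delta N\rceil$, where $\delta>0$ is fixed and $N$ is large and dyadic.
The covariances of $(\zeta_t)$ are summable by \eqref{eq:cov}. With \eqref{eq:rm}
we obtain
\[
 \Pr[W(I)>14g]=O\big(N^{-2}\log^4N+\alpha(\delta N)\big).
\]
There is a family of $O(N)$ intervals $I$ of length $2N$ such that every interval
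$(\eta-d_0,\eta-d_0+n]$ with $N/2<n\le N$ and $\eta\le m_0n^2$ lies in one of
them. The bound above, multiplied by $N$, is summable over dyadic $N$. The
Borel--Cantelli lemma gives \eqref{eq:O2} once $\delta$ is small enough.

\emph{Step 4: conclusion.} On $\Omega_n$, \eqref{eq:y} and \eqref{eq:O1} give
$xy+\Sigma_n\le3\eps\sqrt{nx}$ and $V_2\le\kappa\eps^2n$. By \eqref{eq:pinelis} and
\eqref{eq:path}, it remains to show that $V_1\le v+\kappa\eps^2n$ on $\Omega_n$.
For $v=\Gamma|D|$, this follows from $Q_J(\eta)\le\Gamma|J|$.

Now let $D=[1,n]$, $\eta\le m_0n^2$ and $v=n\sigma_\eta(B)^2$. For short lags, the
bound follows from the choice of $y_0$. For long lags, fix $s$ in \eqref{eq:Q}.
The sum over $t$ differs from $\psi_{s+\eta}$ by at most $\eps^2$ if $s$ is at
distance at least $d_0$ from both ends of $J$, and by at most $\Gamma$ otherwise.
There are at most $n/y$ blocks in $[1,n]$, and their parts $J_i^1$ cover all but at
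most $2\eps^2n+y\le3\eps^2n$ points. Since $d_0\le\eps^2y$, \eqref{eq:O2} gives
\[
 \sum_{i:I_i\subseteq D}Q_{J_i^1}(\eta)\le\sum_{t=1}^n\psi_{t+\eta}+\kappa\eps^2n
 \le n\sigma_\eta(B)^2+\kappa\eps^2n.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:bound}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m_n\le m_0n^2$. Fix an admissible $B$ and $0<\eps\le1/4$, and put
\begin{equation}\label{eq:nj}
 n_j=\lceil(1+\eps^2)^j\rceil,\qquad D_j=(n_{j-1},n_j].
\end{equation}
For large $j$ we have $n_j^{2/3}\le|D_j|\le2\eps^2n_j$. For $n\in D_j$,
\begin{equation}\label{eq:interp}
 R_n(\eta)=R_{n_j}(\eta)-R_{D_j\cap[n+1,n_j]}(\eta).
\end{equation}
The numbers $x_{j,\eta}=(1+\eps)\Lambda(n_j,\eta)$ satisfy
$\sum_{j,\eta}e^{-x_{j,\eta}}<\infty$. For every pair with $j$ large and
$x_{j,\eta}\le\lambda n_j$, apply Proposition~\ref{prop} with $n=n_j$ and
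$x=x_{j,\eta}$ to the sets $[1,n_j]$ and $D_j$. Almost surely, $\Omega_{n_j}$
occurs for all large $j$. By the Borel--Cantelli lemma, almost surely none of the
thresholds in \eqref{eq:prop} is exceeded for large $j$.

For large $j$, all $\eta\le m_0n_j^2$ satisfy $x_{j,\eta}\le\lambda n_j$. Also
$n_j\Lambda(n_j,\eta)\le(1+\eps)n\Lambda(n,\eta)$ for all $n\in D_j$ and all
$\eta$. Hence \eqref{eq:interp} gives
$\norm{B\cE_n(\eta)}\le\sigma_\eta(B)+\kappa\eps$ for all large $n$ and all
$\eta\le m_n$. Letting $\eps\to0$ along a sequence, we obtain
\[
 \limsup_{n\to\infty}\max_{\eta\le m_n}\big(\norm{B\cE_n(\eta)}-\sigma_\eta(B)\big)\le0
 \qquad\Pr\text{-a.e.}
\]
Apply this to the identity and to the maps $B_1$, $B_2$ and $A\in\mathcal A$ of
Lemma~\ref{lem:net}. By \eqref{eq:net}, the upper limit in \eqref{eq:main} is at
most $\kappa\eps$ for every $\eps>0$. This proves \eqref{eq:main}.

For \eqref{eq:all}, let $B$ be the identity, $\eps=1/4$ and $v=\Gamma|D|$. The same
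argument gives $\norm{\cE_n(\eta)}\le\kappa$ for large $j$, all $n\in D_j$ and all
$\eta$ with $x_{j,\eta}\le\lambda n_j$. For the remaining lags,
$\norm{R_n(\eta)}\le2n_j\le2\sqrt{n_jx_{j,\eta}/\lambda}$, so that
$\norm{\cE_n(\eta)}\le\kappa\lambda^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
We use Steps 1 and 2 of the proof of Proposition~\ref{prop}, with $B$ the
identity, $\eps=1/4$, $D=[1,n]$ and $x=1+\log(1+m)$. If no dyadic $y\ge y_1$
satisfies \eqref{eq:y}, then $n\le\kappa x$, and the bound $\norm{R_n(\eta)}\le2n$
suffices.

Otherwise, let $\Sigma$ be the sum of $\Sigma_n$ over the two classes. By
\eqref{eq:theta}, $\Ex[y\Sigma/n]\le\kappa$. Let $r\ge1$. On the event
$\{y\Sigma/n\le r\}$, we have $V_1,V_2\le\kappa rn$ for every lag. Apply
\eqref{eq:pinelis} with $rx$ in place of $x$, and use \eqref{eq:path}. This gives
\[
 \Pr\Big[\max_{\eta\le m}\norm{R_n(\eta)}>\kappa r\sqrt{nx}\Big]
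 \le\Pr[y\Sigma/n>r]+4(m+1)e^{-rx}\le\Pr[y\Sigma/n>r]+4e^{-r}.
\]
Integration over $r\ge1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

We prove a statement for two lags, since this is what Theorem~\ref{thm:set}
requires. The proof uses martingale approximation in the manner of
\citet{Gordin1969}.

\begin{lemma}\label{lem:clt}
Let $\norm A\le1$. If $q$, $\eta$ and $\eta'-\eta$ all tend to infinity, then
$q^{-1/2}(\ip A{R_q(\eta)},\ip A{R_q(\eta')})$ converges in law to a pair of
independent $\mathcal N(0,\sigma_\infty(A)^2)$ variables.
\end{lemma}

\begin{proof}
Let $a^2+b^2=1$ and $\zeta_t=\ip A{a\xi_t(\eta)+b\xi_t(\eta')}$. By
Lemma~\ref{lem:cov}, $\Ex|\Ex[\zeta_0\mid\cG_d]|\le\kappa\alpha(d/2)$. For fixed
$d\in\Z$, the mixed covariance $\Ex[\ip A{\xi_0(\eta)}\ip A{\xi_d(\eta')}]$ tends
to zero by \eqref{eq:cov}, because the centered factor $Y_{d+\eta'}$ is far to the
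right of all others. By \eqref{eq:siglim} and dominated convergence,
\begin{equation}\label{eq:varlim}
 \frac1q\,\Ex\Big(\sum_{t=1}^q\zeta_t\Big)^2\to\sigma_\infty(A)^2.
\end{equation}

Fix $g\ge1$ and let $\pi_u=\Ex[\,\cdot\mid\cG_u]-\Ex[\,\cdot\mid\cG_{u+1}]$. Put
$\tilde\zeta_t=\Ex[\zeta_t\mid\cG_{t+g}]$ and
$e_u=\sum_{i=0}^{g-1}\pi_u\zeta_{u-i}$. The $e_u$ are reverse martingale
differences bounded by $\kappa g$, and
\[
 \sum_{t=1}^q\zeta_t=\sum_{u=1}^qe_u+\sum_{t=1}^q\tilde\zeta_t+O(g^2).
\]
For $d\ge0$, we have
$|\Ex\tilde\zeta_0\tilde\zeta_d|=|\Ex\zeta_0\tilde\zeta_d|\le\kappa\alpha((d+g)/2)$.
Therefore
\begin{equation}\label{eq:rem}
 \frac1q\,\Ex\Big(\sum_{t=1}^q\tilde\zeta_t\Big)^2\le\kappa\sum_{d\ge g}\alpha(d/2).
\end{equation}

Let $\Xi_u=(Y_{u-i},\pi_uY_{u-i})_{0\le i<g}$. This is a bounded stationary
sequence which does not depend on the lags. For $\eta\ge g$,
\[
 e_u=\sum_{i=0}^{g-1}\ip{aY_{u-i+\eta}+bY_{u-i+\eta'}}{A\pi_uY_{u-i}}
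\]
is a fixed bounded continuous function of $(\Xi_u,\Xi_{u+\eta},\Xi_{u+\eta'})$.
The shift is mixing of all orders: this is immediate for cylinder events, and it
extends to all events by approximation. Thus the law of
$(\Xi_{u_1},\dots,\Xi_{u_6})$ converges weakly to the product law as the mutual
distances of the $u_i$ tend to infinity.

It follows that $\Ex e_0^2$ converges to some $s_g^2$. It also follows that for
each $\delta>0$ there is an $h$ such that, eventually,
$|\mathrm{Cov}(e_0^2,e_d^2)|\le\delta$ unless $|d|$ is within distance $h$ of $0$,
$\eta$, $\eta'$ or $\eta'-\eta$. Hence $q^{-1}\sum_{u=1}^qe_u^2\to s_g^2$ in $L^2$.
For uniformly bounded martingale differences, this implies that
$q^{-1/2}\sum_{u=1}^qe_u$ converges in law to $\mathcal N(0,s_g^2)$
\citep{McLeish1974}. By \eqref{eq:varlim} and \eqref{eq:rem},
$s_g^2\to\sigma_\infty(A)^2$ as $g\to\infty$, and $q^{-1/2}\sum_{t=1}^q\zeta_t$
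converges in law to $\mathcal N(0,\sigma_\infty(A)^2)$. The Cram\'er--Wold device
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By passing to subsequences, it suffices to treat a constant lag and a lag which
tends to infinity. The first case is the central limit theorem of \citet{MKSK}.
In the second case, both sequences of laws are tight by \eqref{eq:var} and
Lemma~\ref{lem:net}. By Lemma~\ref{lem:clt} and \eqref{eq:siglim}, both converge
weakly to $\mathcal N(0,T_\infty)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:set}}\label{app:set}

The main task is to show that for each $A$ with $\norm A\le1$ and
$\sigma:=\sigma_\infty(A)>0$,
\begin{equation}\label{eq:lower}
 \liminf_{n\to\infty}\max_{S\in\mathcal C_n(m_n)}\ip AS\ge\sigma\qquad\Pr\text{-a.e.}
\end{equation}
We cut the trajectory into logarithmically many epochs and, after each epoch,
retain the lags whose increment was large.

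\emph{Step 1: selection of a lag.} Fix $0<\eps\le1/4$. Choose $z>0$ so large that
the standard normal tail $p=\Pr[\mathcal N(0,1)\ge z]$ satisfies
$1\le\log(2/p)\le(1+\eps)z^2/2$. Let $n=n_j$ as in \eqref{eq:nj}, let
$m\le n^{1-\eps}$ be a large dyadic number, and put
\[
 N=\Big\lfloor\frac{(1-\eps)\log m}{\log(2/p)}\Big\rfloor,\qquad
 q=\Big\lfloor\frac{(1-\eps^2)n}N\Big\rfloor.
\]
Then $N\le\log m$, and $2^{-N}\le2m^{-\beta}$ for some $\beta\in(0,1)$ which depends
only on $\eps$ and $z$. Cut $[1,n]$ into $N$ consecutive epochs whose lengths
differ by at most one. Let $H_i$ consist of the first $q$ points of epoch $i$. The
rest of the epoch has length between $\eps^2n/(2N)$ and $2\eps^2n/N$. Put
\[
 \chi_i(\eta)=\one\{\ip A{R_{H_i}(\eta)}\ge z\sigma\sqrt q\}.
\]
Start with the set of lags $\cS_0=(m/2,m]$. Epoch $i$ \emph{succeeds} if
$\chi_i(\eta)=1$ for at least a fraction $p/2$ of the lags in $\cS_{i-1}$. In that
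case, $\cS_i$ consists of those lags. Otherwise the epoch \emph{fails}, and
$\cS_i=\cS_{i-1}$. In all cases $|\cS_i|\ge(m/2)(p/2)^N\ge m^\eps/2$.

\emph{Step 2: few epochs fail.} The first $i$ selections are measurable with
respect to $\mathcal P_i=\cF_{-\infty}^{\max H_i+m}$. Let $\mathcal P_0$ be
trivial. Put $\omega_i(\eta,\eta')=(\chi_i(\eta)-p)(\chi_i(\eta')-p)$ and
\[
 \rho_i=\max_{\eta,\eta'\in\cS_0}
 \big|\Ex[\omega_i(\eta,\eta')\mid\mathcal P_{i-1}]-\Ex\omega_i(\eta,\eta')\big|.
\]
The gap between $\mathcal P_{i-1}$ and $H_i$ is at least $\eps^2n/(4N)$, so
\eqref{eq:cond} gives
\[
 \Ex\rho_i\le10m\,\alpha\big(\eps^2n/(4N)\big)\le\kappa_\eps n^{-\eps}\log n.
\]
By Chebyshev's inequality,
\[
 \Pr[\text{epoch $i$ fails}\mid\mathcal P_{i-1}]\le\frac4{p^2}\Big(\rho_i+
 \frac1{|\cS_{i-1}|^2}\sum_{\eta,\eta'\in\cS_{i-1}}|\Ex\omega_i(\eta,\eta')|\Big).
\]
For any $h$, the pairs with $|\eta-\eta'|<h$ make up a fraction at most
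$4hm^{-\eps}$ of the double sum. By Lemma~\ref{lem:clt}, the normalized double sum
is therefore bounded by a deterministic quantity which tends to zero as
$m\to\infty$, uniformly in $n\ge m$. Let $\delta=4^{-1/\eps^2}$. For large $m$, the
conditional probability of failure is at most $\delta$ on the
$\mathcal P_{i-1}$-measurable event $\{\rho_i\le\delta p^2/8\}$. A union bound over
sets of epochs gives
\begin{equation}\label{eq:fail}
 \Pr[\text{at least $\eps^2N$ epochs fail}]\le2^N\delta^{\eps^2N}+O(n^{-\eps}\log^2n)
 =O(m^{-\beta}+n^{-\eps}\log^2n).
\end{equation}

\emph{Step 3: the remaining time points.} For each set of fewer than $\eps^2N$
epochs, let $D$ be the complement in $[1,n]$ of the union of the $H_i$ of all other
epochs. There are at most $2^N\le m$ such sets $D$. Each is a union of $N$
intervals of length at least $n^{2/3}$, and $|D|\le3\eps^2n$. Apply
Proposition~\ref{prop} with $B=\ip A\cdot$ and $x=3\log m$ to all these sets, to
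$D_j$, and to all $\eta\in\cS_0$. On $\Omega_n$, outside an event of probability at
most $8/m$, all the resulting sums are at most $\kappa\eps\sqrt{n\log m}$ in
absolute value.

Suppose that this holds and that fewer than $\eps^2N$ epochs fail. By
\eqref{eq:interp}, every $\eta\in\cS_N$ then satisfies, for all $n'\in D_j$,
\begin{equation}\label{eq:sel}
 \ip A{R_{n'}(\eta)}\ge(1-\eps^2)Nz\sigma\sqrt q-\kappa\eps\sqrt{n\log m}
 \ge(\sigma-\kappa\eps)\sqrt{2n\log m}.
\end{equation}
The last step uses $Nq\ge(1-2\eps^2)n$ and
$Nz^2\ge2(1-2\eps)(1+\eps)^{-1}\log m$.

Sum \eqref{eq:fail} and $8/m$ over the dyadic $m$ between $(\log n_j)^{2/\beta}$
and $n_j^{1-\eps}$. The result is $O((\log n_j)^{-2})$, which is summable in $j$.
So almost surely, for all large $j$ and all these $m$, some $\eta\le m$ satisfies
\eqref{eq:sel}. For $n'\in D_j$, take the largest dyadic $m\le m_{n'}^{1-\eps}$. It
lies in this range for large $j$, by the assumption on $(m_n)$. Letting $\eps\to0$
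proves \eqref{eq:lower}.

\emph{Step 4: Hausdorff convergence.} The elements of $\mathcal C_n(m_n)$ are
$\tau_{n,\eta}\cE_n(\eta)$, where $\tau_{n,\eta}^2=\Lambda(n,\eta)/\log m_n$. Here
$\max_{\eta\le m_n}\tau_{n,\eta}\to1$, and $\tau_{n,\eta}\to0$ for each fixed
$\eta$. The sets $K_\eta$ are convex, uniformly bounded, contain zero and converge
to $K_\infty$. Theorem~\ref{thm:main} thus gives
\begin{equation}\label{eq:outer}
 \max_{S\in\mathcal C_n(m_n)}\dist(S,K_\infty)\to0\qquad\Pr\text{-a.e.}
\end{equation}
This suffices if $T_\infty=0$. Otherwise, let $\sigma_\infty(A)>0$. On the compact
set $K_\infty$, the functional $\ip A\cdot$ has the unique maximizer
$S_A=T_\infty A/\sigma_\infty(A)$. Hence \eqref{eq:lower} and \eqref{eq:outer} imply
that $\dist(S_A,\mathcal C_n(m_n))\to0$ almost surely. For $0<\tau\le1$, the
sequence $m_n^{\tau^2}$ also satisfies the hypotheses, and
$\tau\,\mathcal C_n(m_n^{\tau^2})\subseteq\mathcal C_n(m_n)$. Therefore
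$\dist(\tau S_A,\mathcal C_n(m_n))\to0$ almost surely. With $\tau$ rational and $A$
in a countable dense subset of the unit ball, the points $\tau S_A$ are dense in
$K_\infty$. Compactness of $K_\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Since $m_n/n^2$ is unbounded, there are increasing integers $n_j\ge2^j$ such that
$h_j=\min(\lfloor m_{n_j}\rfloor,n_j^3)$ satisfies $\sum_jn_j^2/h_j<1/12$.
Independently for all $j\ge1$ and $u\in\Z$, \emph{mark} the interval
$(u,u+2n_j]$ with probability $1/h_j$. Let $Z_t$ be the indicator that $t$ lies in
a marked interval. Then
\[
 0<p:=\Ex Z_0\le\sum_j2n_j/h_j<1/6.
\]
Let $(s_t)$ be independent uniform signs, independent of the marks, and put
$X_t=Z_ts_t$. We identify $\rk$ with $\mathbb R$, so that $Y_t=X_t$.

The process is stationary and centered. Its past $(X_t)_{t\le0}$ is a function of
the signs with $t\le0$ and the marks with $u<0$. Deleting these marks changes
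$(X_t)_{t\ge d}$ only if one of them covers $d$. Hence
\[
 \alpha(d)\le2\sum_j\frac{(2n_j-d)_+}{h_j},\qquad
 \sum_{d\ge1}\alpha(d)\le4\sum_j\frac{n_j^2}{h_j}<\infty.
\]
For $\eta\ge1$, we have $C(\eta)=0$, and the $\xi_t(\eta)$ are orthogonal. Thus
$T_\eta=\Ex[Z_0Z_\eta]\to p^2$, and $K_\eta\to[-p,p]$.

Consider the event that $(u,u+2n_j]$ is marked for some $n_j\le u\le h_j-n_j$.
These events are independent for different $j$, and each has probability at least
$1-e^{-1/2}$. Almost surely, infinitely many of them occur, and
$\nu_n:=\sum_{t=1}^nZ_t\sim pn$. Condition on marks with these two properties.
For such $j$ and $u$, write $n=n_j$. Each of the $n$ lags $\eta\in(u,u+n]$
satisfies $\eta\le h_j$ and
\[
 R_n(\eta)=\sum_{t=1}^nZ_t\,s_ts_{t+\eta}.
\]

For two of these lags $\eta<\eta'$, form the bipartite graph with the edges
$\{t,t+\eta\}$ and $\{t,t+\eta'\}$, $1\le t\le n$. It has no cycle. Indeed, if $t$
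were the largest vertex of a cycle among those in $[1,n]$, the cycle would pass
through $t+\eta'$ and then through a vertex $t+\eta'-\eta>t$ of $[1,n]$. The
products of the signs along the edges are therefore independent uniform signs. So
the $n$ variables $R_n(\eta)$ are pairwise independent, and each is a sum of
$\nu_n$ independent signs.

By Stirling's formula, each of them exceeds $\sqrt{\nu_n\log n}$ with probability
$n^{-1/2+o(1)}$. By Chebyshev's inequality, the probability that none does is at
most $n^{-1/2+o(1)}$, which is summable along $(n_j)$. For these lags,
$\eta>n$ and $\Lambda(n,\eta)\le(3+o(1))\log n$. The Borel--Cantelli lemma now gives
\[
 \limsup_{n\to\infty}\max_{\eta\le m_n}\dist(\cE_n(\eta),K_\eta)\ge\sqrt{p/6}-p>0
\]
almost surely. \qed

\begin{thebibliography}{99}

\bibitem[An et~al.(1982)]{ACH1982}
H.-Z. An, Z.-G. Chen and E.~J. Hannan.
Autocorrelation, autoregression and autoregressive approximation.
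\emph{Annals of Statistics}, 10:926--936, 1982.

\bibitem[Blanchard and Zadorozhnyi(2019)]{BZ2019}
G.~Blanchard and O.~Zadorozhnyi.
Concentration of weakly dependent Banach-valued sums and applications to
statistical learning methods. \emph{Bernoulli}, 25:3421--3458, 2019.

\bibitem[Dehling and Philipp(1982)]{DP1982}
H.~Dehling and W.~Philipp.
Almost sure invariance principles for weakly dependent vector-valued random
variables. \emph{Annals of Probability}, 10:689--701, 1982.

\bibitem[D\"uker and Zoubouloglou(2025)]{Duker2025}
M.-C. D\"uker and P.~Zoubouloglou.
Scaling limits for sample autocovariance operators of Hilbert space-valued linear
processes. arXiv:2506.17168, 2025.

\bibitem[Gordin(1969)]{Gordin1969}
M.~I. Gordin. The central limit theorem for stationary processes.
\emph{Doklady Akademii Nauk SSSR}, 188:739--741, 1969.

\bibitem[Hannan(1974)]{Hannan1974}
E.~J. Hannan. The uniform convergence of autocovariances.
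\emph{Annals of Statistics}, 2:803--806, 1974.

\bibitem[Hoffmann-J{\o}rgensen(1974)]{HJ1974}
J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random
variables. \emph{Studia Mathematica}, 52:159--186, 1974.

\bibitem[Keenan(1997)]{Keenan1997}
D.~M. Keenan. A central limit theorem for $m(n)$ autocovariances.
\emph{Journal of Time Series Analysis}, 18:61--78, 1997.

\bibitem[McLeish(1974)]{McLeish1974}
D.~L. McLeish. Dependent central limit theorems and invariance principles.
\emph{Annals of Probability}, 2:620--628, 1974.

\bibitem[Merlev\`ede(2008)]{Merlevede2008}
F.~Merlev\`ede. On a maximal inequality for strongly mixing random variables in
Hilbert spaces. Application to the compact law of the iterated logarithm.
\emph{Annales de l'ISUP}, 52:47--60, 2008.

\bibitem[Mirzaei et~al.(2025)]{Mirzaei2025}
E.~Mirzaei, A.~Maurer, V.~R. Kostic and M.~Pontil.
An empirical Bernstein inequality for dependent data in Hilbert spaces and
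applications. arXiv:2507.07826, 2025.

\bibitem[Mollenhauer et~al.(2022)]{MKSK}
M.~Mollenhauer, S.~Klus, C.~Sch\"utte and P.~Koltai.
Kernel autocovariance operators of stationary processes: Estimation and
convergence. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Pinelis(1994)]{Pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[Schmidt(2014)]{Schmidt2014}
K.-U. Schmidt. The peak sidelobe level of random binary sequences.
\emph{Bulletin of the London Mathematical Society}, 46:643--652, 2014.

\bibitem[Song et~al.(2009)]{Song2009}
L.~Song, J.~Huang, A.~Smola and K.~Fukumizu.
Hilbert space embeddings of conditional distributions with applications to
dynamical systems. In \emph{International Conference on Machine Learning}, 2009.

\bibitem[Wu(2009)]{Wu2009}
W.~B. Wu. An asymptotic theory for sample covariances of Bernoulli shifts.
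\emph{Stochastic Processes and their Applications}, 119:453--467, 2009.

\bibitem[Xiao and Wu(2011)]{XiaoWu}
H.~Xiao and W.~B. Wu. Asymptotic inference of autocovariances of stationary
processes. arXiv:1105.3423, 2011. See also: Portmanteau test and simultaneous
inference for serial covariances. \emph{Statistica Sinica}, 24:577--599, 2014.

\end{thebibliography}

\end{document}
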